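\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}

\title{Spurious Local Minima Can Be Nearly Unavoidable\\ at Every Width in Two-Layer ReLU Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the training of a sum of $n$ ReLU neurons under the squared loss, when the inputs are standard Gaussian in $\R^d$ and the labels come from a sum of $k\le n$ such neurons. Safran and Shamir proved that this problem has spurious local minima. In their experiments, gradient descent often reached one when $n=k$, and never when $n\ge k+2$. We prove that the probability of reaching one can be arbitrarily close to $1$ for \emph{every} $n$, with $k$ and $d$ held fixed. For $k\ge6$, $d\ge3$ and any initialization with a density, this happens on an open set of targets. Moreover, any network becomes such a target once six suitable neurons are added to it, and essentially half of its squared norm is then never fitted. If we do not ask for an open set, two target neurons in the plane suffice, which is optimal. Hence no amount of over-parameterization that depends only on $k$ and $d$ guarantees any fixed positive probability of success.
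\end{abstract}

\section{Introduction}

A common explanation for the success of gradient methods on neural networks is that the networks are larger than they need to be. The objective may have poor local minima, but with enough spare neurons a randomly initialized trajectory is expected to miss them. This raises a quantitative question: given the size of the network to be learned, how many neurons are enough?

We study this question for the objective
\begin{equation}\label{eq:F}
F(W)=\frac12\,\E_{x\sim\mathcal N(0,I_d)}\Big[\Big(\sum_{i=1}^n[w_i^\top x]_+-\sum_{l=1}^k[v_l^\top x]_+\Big)^2\Big],\qquad W=(w_1,\dots,w_n),
\end{equation}
whose minimum is $0$ whenever $n\ge k$. Safran and Shamir \cite{SS} gave a computer-assisted proof that $F$ has spurious local minima for orthonormal targets with $6\le k=n\le20$. They also measured how often gradient descent reaches them. The frequency rose to $94\%$ at $n=k=20$, yet it was zero in all their experiments with $n\ge k+2$. It is now known that over-parameterization does not always remove such minima \cite{ZGBL}. That leaves the weaker hope, and the one that matters for training, that it makes them unlikely.

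Our main contribution is to show that this hope fails as well. For every width $n$ and every initialization with a density, we construct an open set of six-neuron targets in $\R^3$ on which gradient descent converges to a spurious local minimum with probability as close to $1$ as desired. The same six neurons can be placed next to an arbitrary network, in any dimension $d\ge3$. They then capture all $n$ trained neurons, and none is left to learn that network.

A result of this kind requires control of the whole trajectory. We obtain it by making the six neurons long and nearly parallel. The dynamics then reduce to the gradient flow of $n$ equal particles with a cubic interaction, whose possible limits we classify. The proof uses no computer assistance.

After reviewing related work, we state the results and the two key lemmas in Sec.~\ref{sec:main}. Sec.~\ref{sec:ex} presents the targets, and Sec.~\ref{sec:proofs} contains the proofs.

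\subsection{Related Work}

We mention only the works closest to ours. For orthonormal targets, families of spurious minima and their fate when neurons are added are studied in \cite{AF,HLS,SYS}. The strongest earlier negative result on over-parameterization for Eq.~\eqref{eq:F} that we know of is due to Zimmermann et al.\ \cite{ZGBL}, who certify a planar three-neuron target with a spurious local minimum at every width $n\ge3$. They duplicate a neuron at which the residual has positive curvature, an idea going back to Fukumizu and Amari \cite{FA}, and we use this mechanism too. Their theorem concerns existence and does not bound the probability of reaching the minimum. They also prove that local minima lie in the span of the target, and that a skip connection removes the spurious minima of planar targets. Our Lemma~\ref{lem:line} is an analogue of these two facts for particles of fixed mass. In a different model, Huang et al.\ \cite{HPWL} construct open basins of spurious minima at every width, and leave their probability open.

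On the positive side, Xu and Du \cite{XD} prove global convergence from small random initialization for $k=1$ and any $n$, in sufficiently high dimension. Li et al.\ \cite{LLWW} do so for $n=k=2$ and unit targets at an acute angle, where the neurons first collapse to one direction and then separate. Our trajectories have the same two phases. The cubic growth of the loss when duplicate neurons separate is known from \cite{ZGJ,XD}. Infinite-width convergence theorems such as \cite{CB} fix the target before the width, so they do not conflict with our results.

Finally, wide ReLU networks are known to fail with high probability on specially constructed data \cite{HS,BF}. In particular, Boursier and Flammarion \cite{BF} show that early alignment of the neurons can lead to a spurious stationary point at arbitrarily large width. Alignment also drives our first phase. Here, however, the inputs are Gaussian, the labels come from a small network with positive output weights, and the limit is a local minimum. To our knowledge, a failure probability tending to $1$ has not been proved for Eq.~\eqref{eq:F} before, even for $n=k$.

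\section{Main Result and Proof Technique}\label{sec:main}

We first fix some terms. A local minimum is \emph{spurious} if it is not global. A stationary point is \emph{second-order} if its Hessian is positive semidefinite. The function $F$ is $C^2$ where all $w_i\ne0$ \cite[Lemma 1]{SYS}. We call an initial point \emph{trapped} if the gradient flow $\dot W=-\nabla F(W)$ stays in this region and converges to a spurious local minimum, and gradient descent with every sufficiently small constant step size does so too.

\begin{theorem}\label{thm:main}
Let $d\ge3$, $n\ge k\ge6$ and $\delta>0$, and let $\mathcal D$ be a distribution with a density on $\R^{dn}$. Let $v_7,\dots,v_k\in\R^d$ be arbitrary, and put $h(x)=\sum_{l\ge7}[v_l^\top x]_+$. Then there are $v_1,\dots,v_6$ such that, for every target in some neighborhood of $(v_1,\dots,v_k)$, the following holds with probability at least $1-\delta$: an initial point drawn from $\mathcal D$ is trapped, and the limiting objective value is at least $\frac14\E[h(x)^2]-\delta$.
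\end{theorem}

For comparison, the zero predictor has loss $\frac12\E[h(x)^2]$ on the target $h$. If robustness to perturbations is not required, a much simpler target suffices.

\begin{theorem}\label{thm:two}
Let $d,n\ge2$, let $v$ be a unit vector, and consider the target $v_1=Mv$, $v_2=-v$. Every initial point none of whose neurons is a multiple of $v$ is trapped for all sufficiently large $M$, with limiting objective value $\frac14$.
\end{theorem}

\begin{corollary}\label{cor}
For any $k,d\ge2$, $N\ge k$ and $\delta>0$, there is a single target with $k$ neurons for which the Xavier initialization $w_i\sim\mathcal N(0,I/d)$ is trapped with probability at least $1-\delta$ at each width $k\le n\le N$.
\end{corollary}

The value $k=2$ cannot be lowered. For $k=1$, the neurons of a local minimum with all $w_i\neq0$ lie on the line through $v_1$ \cite{ZGBL}. On that line $F=\frac14(m_+-|v_1|)^2+\frac14m_-^2$, where $m_\pm$ is the total norm pointing along $\pm v_1$, so the minimum is global.

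\begin{remark}
Our targets are ill-conditioned, and the limiting loss is small compared with the squared norm of the whole target. The constants come from compactness arguments and are not explicit. We do not settle whether the failure probability tends to $1$ for orthonormal targets, as the experiments in \cite{SS} suggest for $n=k$.
\end{remark}

We now explain the proof. Write $\R^d=\R\times\R^{d-1}$ and $e_0=(1,0)$, and let $R$ be a large parameter. We describe a neuron $w=(Rm,u)$ with $m>0$ by $\zeta=(m,u)$, and call $m$ its \emph{mass} and $y=u/m$ its \emph{position}. A configuration is a tuple $Z=(\zeta_1,\zeta_2,\dots)$, and distances between configurations are Euclidean in these coordinates.

Consider a sequence of targets indexed by $R\to\infty$. Each has a fixed number of \emph{large} neurons, whose masses and positions converge to some $b_l>0$ and $a_l$, and a fixed number of \emph{small} neurons, which converge in $\R^d$. Put
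\[
\psi(w)=2\pi\sum_{v\text{ small}}\E\big[[w^\top x]_+[v^\top x]_+\big],\qquad s=\sum_{v\text{ large}}v+\frac1\pi\nabla\psi(e_0).
\]
The sequence is \emph{admissible} if $s=(nR,0)+o(1)$, which implies $\sum_lb_l=n$. We show in Subsection~\ref{sub:rescale} that, up to an additive constant,
\begin{equation}\label{eq:Phi}
2\pi R\,F=\Phi_R:=P_R+G_R,
\end{equation}
where
\[
P_R=\frac{\pi R}{2}\Big|\sum_iw_i-s\Big|^2,\qquad G_R=\frac12\sum_{i,j}m_im_j\varphi_R(y_i,y_j)-\sum_im_iT_R(y_i).
\]
Here $\varphi_R(y,y')\to\varphi(y-y')$ and $T_R\to T$ in $C^2$ on bounded sets, with
\[
\varphi(y)=\tfrac13|y|^3,\qquad T(y)=\sum_lb_l\,\varphi(y-a_l)+\tfrac12y^\top Ay,\qquad A=\lim\nabla_u^2\psi(e_0).
\]
These formulas make sense for any number of trained neurons. The \emph{potential} of a configuration is
\[
U_R(y)=\sum_im_i\varphi_R(y,y_i)-T_R(y).
\]
We write $G$ and $U$ for the limits of $G_R$ and $U_R$.

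When $R$ is large, all trained neurons travel toward $Re_0$ at nearly the same velocity, so they all acquire mass $1$. Afterwards their masses change far more slowly than their positions. This suggests the \emph{reduced objective}
\[
\mathcal E(Y)=\frac12\sum_{i,j}\varphi(y_i-y_j)-\sum_iT(y_i)\qquad\text{on}\qquad\Y=\Big\{(y_1,\dots,y_n):\sum_iy_i=0\Big\}.
\]
Its gradients and Hessians are always taken within $\Y$. Our first key lemma justifies the reduction.

\begin{lemma}\label{lem:reduce}
Fix an admissible sequence, and an initial point $W_0$ with no neuron on the line $\R e_0$. There is a gradient flow trajectory $Y(\tau)$ of $\mathcal E$ such that for each $\tau>0$, the gradient flow of $F$ from $W_0$ satisfies, at time $\sqrt R+2\pi R\tau$,
\[
m_i\to1,\qquad y_i\to Y_i(\tau),\qquad P_R\to0\qquad\text{as }R\to\infty.
\]
As $\tau\to\infty$, $Y(\tau)$ converges to a stationary point of $\mathcal E$, which is second-order for almost every $W_0$.
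\end{lemma}

This lemma covers only times of order $R$. Later on, a neuron could slowly shed its mass and leave. Our second key lemma excludes this, uniformly in $R$.

Fix $0\le J<n$ and distinct \emph{sites} $z_0=0,z_1,\dots,z_J$ in the closed unit ball of $\R^{d-1}$. Let $\Xi^0$ consist of $J+1$ neurons at these sites, with masses $n-J,1,\dots,1$. Let $Z^0$ consist of $n$ neurons of mass $1$, at the positions $Y^0=(z_1,\dots,z_J,0,\dots,0)$.

\begin{lemma}\label{lem:trap}
There are $c_0,\rho_1>0$, and for each $\rho\in(0,\rho_1]$ a number $\Delta_0>0$, such that the following holds for any admissible sequence and all large $R$. Let $\Xi$ be a stationary point of $\Phi_R$ with $J+1$ neurons, at positions $y_0^*,\dots,y_J^*$, such that $|\Xi-\Xi^0|\le\rho$. Suppose that its potential satisfies
\begin{equation}\label{eq:hyp}
\|\nabla^2U_R(y)\|\le c_0\ \ \text{for }|y|\le2,\qquad\nabla^2U_R(y)\succeq-c_0|y-y_0^*|\,I\ \ \text{for }|y|\le2\rho.
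\end{equation}
Then from every $Z$ with $|Z-Z^0|<\rho/2$ and $\Phi_R(Z)<\Phi_R(\Xi)+\Delta_0$, gradient flow on $F$ converges to a local minimum that computes the same function as $\Xi$. So does gradient descent with a sufficiently small step size.
\end{lemma}

It remains to find a target with two properties. The reduced flow must deliver exactly one neuron to each of $z_1,\dots,z_J$ and all the spare neurons to $z_0$. In addition, the potential must be convex near $z_0$, even though the target has not been learned.

\section{The Target Networks}\label{sec:ex}

\begin{example}\label{ex:six}
Let $e,f\in\R^{d-1}$ be orthonormal, and let $\lambda,\eta,\varepsilon>0$. The small neurons are $\varepsilon v_7,\dots,\varepsilon v_k$, and the large neurons are
\begin{gather*}
\big((n-4)R,\,0\big)-\tfrac1\pi\nabla\psi(e_0),\qquad(R,\,e),\qquad(R,\,-e),\qquad(R,\,-\lambda f),\\
\big((1-\eta)R,\,(1-2\eta)\lambda f\big),\qquad\big(\eta R,\,2\eta\lambda f\big).
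\end{gather*}
This sequence is admissible. We use $J=4$ and $(z_1,z_2,z_3,z_4)=(e,-e,-\lambda f,\lambda f)$.
\end{example}

For $\eta=\varepsilon=0$ this target is $\Xi^0$. A positive $\eta$ splits the neuron at $\lambda f$ in two, placing mass $\eta$ at $2\lambda f$. Only one trained neuron will be sent to this pair, because of the following fact.

\begin{lemma}\label{lem:land}
In Example~\ref{ex:six}, let $\eta=\varepsilon=0$ and let $\lambda$ be sufficiently small. Then every second-order stationary point of $\mathcal E$ is a permutation of $Y^0$.
\end{lemma}

The $n-4$ neurons at the origin could fix the resulting error, but the two neurons at $\pm e$ bend the potential so that they have no incentive to separate.

\begin{lemma}\label{lem:convex}
In Example~\ref{ex:six}, let $\lambda$ be sufficiently small. For small $\eta,\varepsilon$, the function $G$ with five neurons, subject to $\sum_l\zeta_l=(n,0)$, has a strict local minimum $\Xi$, which tends to $\Xi^0$ as $\eta,\varepsilon\to0$. Moreover, there is $\rho_0>0$ such that for all sufficiently small $\eta>0$, and all $\varepsilon$ sufficiently small depending on $\eta$, the potential of $\Xi$ satisfies $\nabla^2U(y)\succ0$ for $|y|\le\rho_0$.
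\end{lemma}

\begin{example}\label{ex:two}
Take one large neuron $(nR,0)$ and one small neuron $-e_0$, and let $J=0$.
\end{example}

In this second example the potential is concave at the origin, but only to third order, which Eq.~\eqref{eq:hyp} allows.

\section{Proofs}\label{sec:proofs}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $c,C$ for positive constants that may change between occurrences. Put
\[
K(y)=\nabla^2\varphi(y)=|y|I+yy^\top/|y|,\qquad K(0)=0.
\]
This matrix is homogeneous of degree one and globally Lipschitz, with a constant that we denote by $L$. It satisfies $\operatorname{tr}K(y)=d|y|$ and $K(y)y=2\nabla\varphi(y)=2|y|y$.

We use two standard results. First, a bounded gradient flow trajectory of a $C^2$ semialgebraic function converges to a stationary point \cite{K}. Second, for a $C^1$ self-map of a Euclidean space with everywhere invertible derivative, only a null set of orbits converge to fixed points at which the derivative has an eigenvalue of modulus greater than $1$ \cite{Lee}.

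We first deduce the main results from Lemmas~\ref{lem:reduce}--\ref{lem:convex}, and then prove those lemmas.

\subsection{Proof of Thm.~\ref{thm:main}}

Choose the sign of the first coordinate axis so that $\E[h^2\mathbf 1_{e_0^\top x<0}]\ge\frac12\E[h^2]$. Take Example~\ref{ex:six}, with $\lambda$ small enough for Lemmas~\ref{lem:land} and~\ref{lem:convex}. Let $\rho=\min\{\rho_1,\rho_0/2\}$, and let $c_0,\Delta_0$ be as in Lemma~\ref{lem:trap}. Choose $\eta$ and then $\varepsilon$ so small that:
\begin{enumerate}
\item[(a)] The minimum $\Xi$ of Lemma~\ref{lem:convex} satisfies $|\Xi-\Xi^0|<\rho$. Its potential satisfies $\|\nabla^2U\|<c_0$ for $|y|\le2$, and $\nabla^2U\succ0$ for $|y|\le2\rho$.
\item[(b)] Up to a permutation, every second-order stationary point $Y$ of $\mathcal E$ satisfies $|Y-Y^0|<\rho/2$ and $\mathcal E(Y)<G(\Xi)+\Delta_0$.
\item[(c)] The six limiting positions $a_l$ are distinct.
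\end{enumerate}
To arrange (a), note that $U\to0$ in $C^2$ on bounded sets as $\eta,\varepsilon\to0$. For (b), the stationary points of $\mathcal E$ are uniformly bounded, by Eq.~\eqref{eq:coercive} below. Any limit of second-order stationary points as $\eta,\varepsilon\to0$ is therefore covered by Lemma~\ref{lem:land}, and $\mathcal E(Y^0)=G(\Xi^0)$ holds identically.

Multiplying the target and $W$ by $1/\varepsilon$ multiplies trajectories by $1/\varepsilon$ and $F$ by $1/\varepsilon^2$. Since $\varepsilon$ was chosen without reference to $\mathcal D$ or $\delta$, it suffices to prove the theorem with $\varepsilon v_7,\dots,\varepsilon v_k$ in place of $v_7,\dots,v_k$.

For each integer $R$, pick any target within distance $1/R$ of the one in Example~\ref{ex:six}. This gives an admissible sequence with the same $T$. We show that the conclusion of the theorem holds along it for all large $R$. As the choices were arbitrary, the conclusion then holds on one of these balls in its entirety.

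Let $\Xi_R$ minimize $\Phi_R$, with five neurons, over a small closed ball around $\Xi$ in which $\Xi$ is the unique constrained minimizer of $G$. Some point at distance $o(1)$ from $\Xi$ has $P_R=0$. Hence $P_R(\Xi_R)$ is bounded and $\limsup G_R(\Xi_R)\le G(\Xi)$. Every limit point of $\Xi_R$ thus satisfies the constraint and equals $\Xi$. For large $R$, the point $\Xi_R$ is therefore interior and stationary, and by (a) it satisfies the hypotheses of Lemma~\ref{lem:trap}.

By Lemma~\ref{lem:reduce} and (b), for almost every $W_0$ there is $\tau>0$ such that, after a permutation, $|Y(\tau)-Y^0|<\rho/2$ and $\mathcal E(Y(\tau))<G(\Xi)+\Delta_0$. Since $\Phi_R(\Xi_R)\ge G(\Xi)-o(1)$, the flow from $W_0$ enters the open set described in Lemma~\ref{lem:trap} for all large $R$. Gradient descent with a small step size enters it as well, because it tracks the flow on bounded time intervals. The initial points whose flow enters this set, up to a permutation, form an open set. Its probability tends to $1$ by dominated convergence.

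The limit computes the same function as $\Xi_R$, which is differentiable outside five hyperplanes. The target is a sum of convex functions, so by (c) it is non-differentiable on six distinct hyperplanes. The local minimum is therefore spurious.

Finally, if $e_0^\top x<0$, then the large neurons and those of $\Xi_R$ all vanish at $x$ for large $R$. By Fatou's lemma, the limiting objective value is at least $\frac12\E[(\varepsilon h)^2\mathbf 1_{e_0^\top x<0}]-o(1)\ge\frac14\E[(\varepsilon h)^2]-o(1)$. \qed

\subsection{Proof of Thm.~\ref{thm:two} and Corollary~\ref{cor}}

Rotate $v$ to $e_0$ and take Example~\ref{ex:two} with $R=M/n$. By Eq.~\eqref{eq:kappa} below, $\psi(w)=\kappa(w,e_0)$, whose gradient and Hessian vanish at $e_0$. So the sequence is admissible, $T_R=(n+1/R)\varphi_R(\cdot,0)$, and $T=n\varphi$. By Eq.~\eqref{eq:E0} and Euler's identity, the only stationary point of $\mathcal E$ is $Y^0=0$.

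The single neuron $\Xi^0=(n,0)$ has $P_R=0$ and potential $U_R=-\varphi_R(\cdot,0)/R$. It is therefore stationary, and $\|\nabla^2U_R(y)\|\le C|y|/R$ for $|y|\le2$. Lemmas~\ref{lem:reduce} and~\ref{lem:trap} now give, as above, convergence to a local minimum that computes $[Mv^\top x]_+$. Its value is $\frac12\E[[-v^\top x]_+^2]=\frac14$. This proves the theorem.

By dominated convergence, the probability of being trapped tends to $1$ as $M\to\infty$, for each of the finitely many $n\le N$. Splitting $Mv$ into $k-1$ equal neurons leaves $F$ unchanged and gives the corollary. \qed

\subsection{Technical Proofs}

\subsubsection{The Rescaled Objective}\label{sub:rescale}

If $\theta$ is the angle between $w$ and $v$, the formula of Cho and Saul \cite{CS} reads
\begin{equation}\label{eq:kappa}
2\pi\,\E\big[[w^\top x]_+[v^\top x]_+\big]=\pi w^\top v+\kappa(w,v),\qquad\kappa(w,v)=|w||v|(\sin\theta-\theta\cos\theta).
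\end{equation}
Differentiation gives
\begin{equation}\label{eq:dkappa}
\nabla_w\kappa=|v|\sin\theta\,\frac{w}{|w|}-\theta v,\qquad|\nabla_w\kappa|\le2|v|\theta^2.
\end{equation}
The Hessian $\nabla_w^2\kappa$ has norm $2|v|\sin\theta/|w|$ \cite{SS}, and is jointly continuous in $(w,v)$ for $w\ne0$.

Put $\tilde\psi(w)=\psi(w)-\nabla\psi(e_0)^\top w$. This function is positively homogeneous of degree one, and it vanishes together with its gradient at $e_0$. Expanding the square in Eq.~\eqref{eq:F} gives
\begin{equation}\label{eq:expand}
2\pi F=\frac\pi2\Big|\sum_iw_i-s\Big|^2+\frac12\sum_{i,j}\kappa(w_i,w_j)-\sum_i\Big(\sum_{v\text{ large}}\kappa(w_i,v)+\tilde\psi(w_i)\Big)+\text{const}.
\end{equation}
This is Eq.~\eqref{eq:Phi}, with
\[
\varphi_R(y,y')=R\,\kappa\big((R,y),(R,y')\big),\qquad T_R(y)=R\sum_{v\text{ large}}\kappa\big((R,y),v\big)+R^2\tilde\psi(1,y/R).
\]

Let $N_R=(y-y',\,y\wedge y'/R)$ and $\beta_R=1+y^\top y'/R^2$. The angle between $(R,y)$ and $(R,y')$ has tangent $t=|N_R|/(R\beta_R)$, so
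\[
\varphi_R(y,y')=|N_R|^3\cdot\frac{t-\arctan t}{\beta_R^2\,t^3}.
\]
The second factor is analytic in $t^2$, and tends to $\frac13$ with all derivatives on bounded sets. Also $N_R=(y-y',0)+O(|y-y'|/R)$, and the third derivative of $|\cdot|^3$ is homogeneous of degree zero and continuous away from $0$. Hence the derivatives of $\varphi_R(y,y')-\varphi(y-y')$ up to order three tend to zero uniformly on bounded sets, off the diagonal. Since this difference is $C^2$, we conclude that on bounded sets
\begin{equation}\label{eq:C21}
\varphi_R-\varphi\to0\text{ in }C^2,\text{ and the Lipschitz constant of its Hessian tends to }0.
\end{equation}
Together with Taylor's theorem for $\tilde\psi$, this also gives $T_R\to T$ in $C^2$.

\subsubsection{The Cubic Energy}

Let $\mu$ be a finite linear combination of point evaluations and first-order directional derivatives on $\R^{d-1}$. Write $(\mu\varphi)(y)=\mu(\varphi(y-\cdot))$ and $I(\mu)=\mu(\mu\varphi)$. Call $\mu$ \emph{balanced} if it vanishes on affine functions. The following is a form of a classical fact from spline theory \cite{D}.

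\begin{lemma}\label{lem:pos}
If $\mu$ is balanced, then $I(\mu)=c\int_{|\omega|=1}\int_\R D_\omega(t)^2\,dt\,d\omega$, where $D_\omega(t)=\mu(y\mapsto|t-\omega^\top y|)$. In particular, $I(\mu)>0$ unless $\mu=0$.
\end{lemma}

\begin{proof}
Since $\varphi(y)=c\int\varphi(\omega^\top y)\,d\omega$, it suffices to prove the formula in one dimension. There $D$ has compact support and $(\mu\varphi)''=2D$. So $(\mu\varphi)(y)=\int|y-t|D(t)\,dt$ up to an affine function, and applying $\mu$ gives $\int D^2$. If $\mu\neq0$, its projection on almost every direction $\omega$ is nonzero, and $D_\omega''$ is twice that projection.
\end{proof}

Let $\mathcal E_0$ be the reduced objective for $T=n\varphi$. It is homogeneous of degree three, so
\begin{equation}\label{eq:E0}
\mathcal E_0(Y)=\tfrac12I\Big(\sum_i\delta_{y_i}-n\delta_0\Big)\ge c|Y|^3\quad\text{on }\Y.
\end{equation}
In general $\nabla T(y)=n\nabla\varphi(y)+O(1+|y|)$. Therefore, uniformly for bounded $a_l$ and $A$,
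\begin{equation}\label{eq:coercive}
\min\{\mathcal E(Y),\ \langle\nabla\mathcal E(Y),Y\rangle\}\ge c|Y|^3-C(1+|Y|^2).
\end{equation}

We next expand the energy around a configuration with duplicated neurons. Let $\Xi=(\zeta_0^*,\dots,\zeta_J^*)$ and $Z=(\zeta_1,\dots,\zeta_n)$ have masses in $[\frac12,2n]$ and positions of norm at most $2$. For $i>J$ let $\alpha_i=m_i/\sum_{j>J}m_j$, and put
\[
Z^*=(\zeta_1^*,\dots,\zeta_J^*,\ \alpha_{J+1}\zeta_0^*,\dots,\alpha_n\zeta_0^*),\qquad\xi=Z-Z^*.
\]
Thus $Z^*$ computes the same function as $\Xi$. We decompose $\xi$ into a motion $p=(p_0,\dots,p_J)$ of the $J+1$ neurons and a separation $q=(q_1,\dots,q_n)$ of the duplicates:
\[
p_0=\sum_{i>J}\xi_i,\qquad p_i=\xi_i,\ \ q_i=0\quad(1\le i\le J),\qquad q_i=\xi_i-\alpha_ip_0\quad(i>J).
\]
The $q_i$ have zero mass components and sum to zero. Also $|\xi-q|\le|p|\le C|\xi|$.

Let $\mu_p$ be the derivative of the measure $\sum_lm_l^*\delta_{y_l^*}$ when $\Xi$ moves in the direction $p$. If $p_l=(\dot m_l,\dot u_l)$, then
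\[
\mu_p(g)=\sum_l\big(\dot m_l\,g(y_l^*)+(\dot u_l-\dot m_ly_l^*)^\top\nabla g(y_l^*)\big).
\]
Put $Q(p)=I(\mu_p)$. By Lemma~\ref{lem:pos}, $Q$ is positive definite on $\{\sum_lp_l=0\}$ whenever the $y_l^*$ are distinct. Finally, let
\[
G_R^\Xi(Z)=\frac12\sum_{i,j}m_im_j\varphi_R(y_i,y_j)-\sum_{i,l}m_im_l^*\varphi_R(y_i,y_l^*)+\frac12\sum_{l,l'}m_l^*m_{l'}^*\varphi_R(y_l^*,y_{l'}^*),
\]
and let $G^\Xi$ be its limit.

\begin{lemma}\label{lem:expand}
Let $N(q)=G^\Xi(Z^*+q)$. With constants depending only on $n$ and $d$, we have $N(q)\ge c|q|^3$ and
\[
G^\Xi(Z)=\tfrac12Q(p)+N(q)+O(|p||\xi|^2),\qquad\langle\nabla G^\Xi(Z),\xi\rangle=Q(p)+3N(q)+O(|p||\xi|^2).
\]
Both expansions hold for $G_R^\Xi$ with an additional error $o(1)(|p|^2+|\xi|^3)$, uniformly as $R\to\infty$.
\end{lemma}

\begin{proof}
Keep $Z^*$ fixed. The function $G_R^\Xi$ is a quadratic form in the difference of two measures, and these measures coincide at $Z^*$. So its value and gradient vanish at $Z^*$, and its Hessian form there is $\mu_p$ applied to both arguments of $\varphi_R$. The last assertion now follows from Eq.~\eqref{eq:C21}.

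The remainder $r(\xi)=G^\Xi(Z^*+\xi)-\frac12Q(p)$ vanishes to second order at $0$ and has a Lipschitz Hessian. Replacing $\xi$ by $q$ therefore changes $r(\xi)$ and $\langle\nabla r(\xi),\xi\rangle$ by $O(|p||\xi|^2)$. Moreover,
\[
r(q)=N(q)=\tfrac12I\Big(\sum_{i>J}\alpha_im_0^*\,\delta_{q_i/(\alpha_im_0^*)}-m_0^*\delta_0\Big),
\]
where we identify $q_i$ with its $u$-component. This is homogeneous of degree three in $q$, so $\langle\nabla r(q),q\rangle=3N(q)$. The measure is balanced, so $N(q)\ge c|q|^3$ by Lemma~\ref{lem:pos} and compactness.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:reduce}}

By Eq.~\eqref{eq:expand}, the flow has the form
\begin{equation}\label{eq:flow}
\dot w_i=-\tfrac12\Big(\sum_jw_j-s\Big)+g_i(W),
\end{equation}
where $g_i$ collects the gradients of $\kappa$ and $\tilde\psi$. Suppose that all $|u_j|\le B$ and that all first coordinates lie in $[a,2R]$, where $a\ge1$. Then the trained neurons and the large neurons make angles $O(1/a)$ with $e_0$. Eq.~\eqref{eq:dkappa} and $|\nabla\tilde\psi(w_i)|=O(1/a)$ give
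\begin{equation}\label{eq:g}
|g_i|\le C_B\,R/a^2.
\end{equation}

\emph{Alignment.} In the time variable $\sigma=nRt/(2\pi)$, the vector field converges locally uniformly on $\{w_i\neq0\ \forall i\}$ to the decoupled system
\[
w'=(\pi-\theta)e_0+\sin\theta\,\frac{w}{|w|},
\]
where $\theta$ is the angle between $w$ and $e_0$. Along this system $u'=u\sin\theta/|w|$ and $\theta'=-(\pi-\theta)\sin\theta/|w|$. Hence $|u|$ increases, $\theta$ decreases, and
\[
\Psi(w)=\frac{\pi u}{\pi-\theta}
\]
is conserved. The first coordinate has velocity $\pi-\theta+\sin\theta\cos\theta$, which is positive and increases with time. Since $u$ stays bounded, it follows that $\theta\to0$, that this velocity tends to $\pi$, and that $u\to\Psi(w(0))$.

We let $Y(\tau)$ start from $Y_i(0)=\Psi(w_i(0))-\frac1n\sum_j\Psi(w_j(0))$. Fix a large $S$ and put $t_1=2\pi S/(nR)$. For large $R$, the first coordinates at time $t_1$ lie in $[3S,4S]$, and $|u_i(t_1)-\Psi(w_i(0))|\le\epsilon_S$, where $\epsilon_S\to0$ as $S\to\infty$.

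\emph{Growth.} The solution of Eq.~\eqref{eq:flow} without the terms $g_i$, started from $W(t_1)$, is
\[
\hat w_i(t)=w_i(t_1)+\big(1-e^{-n(t-t_1)/2}\big)\,\frac1n\Big(s-\sum_jw_j(t_1)\Big).
\]
This linear flow does not increase distances, so $|W-\hat W|\le\int_{t_1}^t|g|$. As long as $|W-\hat W|\le1$, Eq.~\eqref{eq:g} applies with $a=S+\frac R2\min\{1,t-t_1\}$ and with $B$ independent of $S$. It gives
\[
|W-\hat W|\le C(1/S+t/R).
\]
For large $S$ and $R$ the right side is below $1$ up to $t=\sqrt R$, so the bound holds until then. Letting $R\to\infty$ and then $S\to\infty$, we find that at time $\sqrt R$ we have $m_i\to1$, $u_i\to Y_i(0)$ and $\sum_jw_j-s\to0$.

\emph{Slow motion.} Write $t=\sqrt R+2\pi R\tau$, with $\tau$ in a bounded interval. While the $u_i$ stay bounded and $m_i\in[\frac12,2]$, we have $|g_i|=O(1/R)$. Hence
\[
\Big|\sum_jw_j-s\Big|\le o(1)\,e^{-\pi nR\tau}+O(1/R),
\]
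and the differences $m_i-m_j$ change by $O(1/R)$. So $m_i\to1$ and $\sum_iu_i\to0$ uniformly, and $P_R\to0$ for each $\tau>0$.

The $u$-component of $g_i$ is $-\nabla_{u_i}G_R/(2\pi R)$. The centered vectors $u_i-\frac1n\sum_ju_j$ therefore solve $dY/d\tau=-\nabla\mathcal E(Y)+o(1)$. By Gronwall's inequality they converge uniformly to $Y(\tau)$, which also shows that the assumed bounds persist.

\emph{The limit.} The function $\mathcal E$ is $C^2$ and semialgebraic, and it is coercive by Eq.~\eqref{eq:coercive}. So $Y(\tau)$ converges. Applying the result of \cite{Lee} to the time-one map shows that the limit is second-order unless $Y(0)$ lies in a null subset of $\Y$.

The map $\Psi$ is a submersion on $\{u\ne0\}$, since it commutes with positive scalings of $w$ and with rotations of $u$. So $W_0\mapsto Y(0)$ is a submersion into $\Y$, and the preimage of a null set is null. \qed

\subsubsection{Proof of Lemma~\ref{lem:trap}}

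Let $|Z-Z^0|\le\rho\le\rho_1$, with $\rho_1$ small. We use the notation of Lemma~\ref{lem:expand}, and put $\Delta=\Phi_R(Z)-\Phi_R(\Xi)$. Note that $|\xi|\le C\rho$. We first show that
\begin{equation}\label{eq:star}
c|\xi|^3\le\Delta\le\langle\nabla\Phi_R(Z),\xi\rangle,
\end{equation}
with $c$ independent of $R$ and of the target.

The penalty $P_R$ is a quadratic function of $\sum_i\zeta_i$. Let $\ell$ and $P_R^{(2)}$ be the linear and quadratic parts of its expansion at $\sum_l\zeta_l^*$, and put $\Lambda(\zeta)=mU_R(u/m)+\ell(\zeta)$. Stationarity of $\Xi$ means that $\nabla\Lambda(\zeta_l^*)=0$ for all $l$. By homogeneity, $\Lambda$ and $\nabla\Lambda$ then vanish at every neuron of $Z^*$. Rearranging the definition of $\Phi_R$ gives the exact identity
\[
\Delta=\sum_i\Lambda(\zeta_i)+P_R^{(2)}\Big(\sum_lp_l\Big)+G_R^\Xi(Z).
\]

Put $B(p)=P_R^{(2)}(\sum_lp_l)+\frac12Q(p)$. We have $P_R^{(2)}\ge R|\cdot|^2$ for $R\ge1$, and at $\Xi^0$ the form $Q$ is positive definite on $\{\sum_lp_l=0\}$. So $B(p)\ge c|p|^2$ when $\rho_1$ is small and $R$ is large. Since $|\xi|\le|p|+|q|$, this gives
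\[
B(p)+N(q)\ge c_1X,\qquad\text{where }X=|p|^2+|\xi|^3.
\]

Next, let $\chi_i(t)=\Lambda(Z_i^*+t\xi_i)$ for $t\in[0,1]$. If $\xi_i=(\dot m,\dot u)$, and $m,y$ are the mass and position of $Z_i^*+t\xi_i$, then
\[
\chi_i''=\tfrac1m(\dot u-\dot my)^\top\nabla^2U_R(y)\,(\dot u-\dot my).
\]
For $i\le J$, the first part of Eq.~\eqref{eq:hyp} gives $\chi_i''\ge-Cc_0|p|^2$. For $i>J$ we have $|y|\le2\rho$ and $|y-y_0^*|\le C|\xi|$, so the second part gives $\chi_i''\ge-Cc_0|\xi|^3$. Since $\chi_i(0)=\chi_i'(0)=0$, both $\chi_i(1)=\int_0^1(1-t)\chi_i''$ and $\chi_i'(1)-\chi_i(1)=\int_0^1t\chi_i''$ are at least $-Cc_0X$.

Now apply Lemma~\ref{lem:expand}, using $|p||\xi|^2\le|\xi|^{1/2}X$. Each of $\Delta$ and $\langle\nabla\Phi_R,\xi\rangle-\Delta$ is at least
\[
B(p)+N(q)-\big(Cc_0+C\rho_1^{1/2}+o(1)\big)X.
\]
This is at least $c_1X/2$ for small $c_0,\rho_1$ and large $R$, which proves Eq.~\eqref{eq:star}. It follows that $\Delta\le C|\nabla\Phi_R|\Delta^{1/3}$, that is, $|\nabla\Phi_R|\ge c\Delta^{2/3}$.

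In the time $\tau=t/(2\pi R)$, gradient flow on $F$ reads $u'=-\nabla_u\Phi_R$ and $m'=-R^{-2}\nabla_m\Phi_R$. While $|Z-Z^0|\le\rho$, we therefore have
\[
-\Delta'\ge R^{-2}|\nabla\Phi_R|^2\ge|m'|\,|\nabla\Phi_R|\ge c|m'|\Delta^{2/3}.
\]
The masses thus travel a total distance of at most $C\Delta_0^{1/3}$, \emph{uniformly in $R$}. The point $Z^*$ is a Lipschitz function of the masses, and $|\xi|\le C\Delta_0^{1/3}$ by Eq.~\eqref{eq:star}. Hence $|Z(\tau)-Z(0)|\le C\Delta_0^{1/3}$, and we choose $\Delta_0$ so that this is less than $\rho/4$.

The trajectory then never leaves the ball, and the masses converge. Also $-\Delta'\ge cR^{-2}\Delta^{4/3}$, so $\Delta\to0$ and $\xi\to0$. The limit computes the same function as $\Xi$. It is a local minimum because $\Delta\ge0$ throughout the ball.

For gradient descent, let $\gamma$ be the step size measured in the time $\tau$. Take it so small that steps from the ball have length at most $\rho/4$ and satisfy the usual descent inequality. Then
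\[
\Delta^{(j)}-\Delta^{(j+1)}\ge\tfrac\gamma2R^{-2}|\nabla\Phi_R|^2\ge c\,|m^{(j+1)}-m^{(j)}|\,(\Delta^{(j)})^{2/3}.
\]
By concavity of the cube root, $|m^{(j+1)}-m^{(j)}|\le C\big((\Delta^{(j)})^{1/3}-(\Delta^{(j+1)})^{1/3}\big)$. The same conclusions follow by induction on $j$, after decreasing $\Delta_0$ by a constant factor. \qed

\subsubsection{Proof of Lemma~\ref{lem:land}}

We begin with targets on a line.

\begin{lemma}\label{lem:line}
Let $n\ge2$, let $a_1,\dots,a_n$ lie on a line through the origin and sum to zero, and let $T=\sum_l\varphi(\cdot-a_l)$. Then every second-order stationary point $Y$ of $\mathcal E$ is a permutation of $(a_1,\dots,a_n)$.
\end{lemma}

\begin{proof}
If all $a_l=0$, this follows from Eq.~\eqref{eq:E0} and Euler's identity, so assume otherwise. The Hessian at $Y$ is
\[
H(\xi,\xi')=\sum_{i<j}(\xi_i-\xi_j)^\top K(y_i-y_j)(\xi_i'-\xi_j')-\sum_{i,l}\xi_i^\top K(y_i-a_l)\,\xi_i'.
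\]

We first show that the $y_i$ lie on the line. Let $g$ be a unit vector orthogonal to it. Put $t_i=g^\top y_i$, and for a unit vector $\omega$ put $\xi^\omega=(t_i\omega)_i\in\Y$. Summing over an orthonormal basis that contains $g$,
\[
\sum_\omega H(\xi^\omega,\xi^\omega)=d\Big(\sum_{i<j}|y_i-y_j|(t_i-t_j)^2-\sum_{i,l}|y_i-a_l|\,t_i^2\Big)=d\,\langle\nabla\mathcal E,\xi^g\rangle=0.
\]
Since $H\succeq0$ on $\Y$, the vector $\xi^g$ lies in its kernel. Using $K(y)y=2\nabla\varphi(y)$, we obtain
\[
0=H(\xi^g,Y)=2\langle\nabla\mathcal E,\xi^g\rangle-\sum_{i,l}t_i\,g^\top K(y_i-a_l)\,a_l=\sum_{i:\,t_i\ne0}t_i^2\sum_l\frac{a_l^\top(a_l-y_i)}{|a_l-y_i|}.
\]
The inner sum is the derivative at $\sigma=1$ of $\sum_l|\sigma a_l-y_i|$. When $t_i\ne0$ this function of $\sigma$ is strictly convex, and its derivative at $0$ vanishes because $\sum_la_l=0$. So each inner sum is positive, and all $t_i$ must be zero.

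Now identify the line with $\R$, and let $D(t)=\sum_i|t-y_i|-\sum_l|t-a_l|$. This function is piecewise linear and compactly supported, and its slopes are even integers. The potential satisfies $U''=2D$, and stationarity says that all $U'(y_i)$ are equal. Hence
\begin{equation}\label{eq:int}
\int_{y_i}^{y_j}D=0\qquad\text{for all }i,j.
\end{equation}
If $y_i=y_j$ with $i\ne j$, then moving these two points in opposite directions gives the Hessian value $4D(y_i)$, so $D(y_i)\ge0$.

Suppose that $\min D<0$, and let $[a,b]$ be a connected component of the set of minimizers. The slope of $D$ increases at $a$, so some $y_i$ equals $a$. By the last observation, only one does. The slope thus increases by at most $2$, so it goes from $-2$ to $0$, and $b>a$. Some $y_j$ equals $b$ as well, contradicting Eq.~\eqref{eq:int}.

Hence $D\ge0$, and by Eq.~\eqref{eq:int} it vanishes between the extreme $y_i$. Elsewhere $D(t)=n|t|-\sum_l|t-a_l|\le0$. So $D\equiv0$, and the two multisets coincide.
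\end{proof}

To prove Lemma~\ref{lem:land}, suppose that along some sequence $\lambda\to0$ there are second-order stationary points $Y$ that are not permutations of $Y^0$. We pass to subsequences and reorder the neurons freely.

\emph{Scale $1$.} By Eq.~\eqref{eq:coercive}, we may assume that $Y$ converges. Lemma~\ref{lem:line} identifies the limit: $y_1\to e$, $y_2\to-e$, and $\sigma:=\max\{\lambda,|y_3|,\dots,|y_n|\}\to0$. Put $p_1=y_1-e$, $p_2=y_2+e$ and $p_0=\sum_{i\ge3}y_i$, so that $p_0+p_1+p_2=0$. Since $K$ is Lipschitz,
\[
\nabla U(y)=-\sum_{l=0}^2K(y-z_l)\,p_l+O(|p|^2+\sigma^2).
\]
Stationarity gives $\nabla U(y_1)=\nabla U(y_2)=\nabla U(y_3)$. Taking inner products with $p_1,p_2,p_0$ respectively and adding, we get
\[
-\sum_{l,l'=0}^2p_l^\top K(z_l-z_{l'})\,p_{l'}=O\big(|p|(|p|^2+\sigma^2)\big).
\]
The left side is $I(\mu_p)$ for the three sites $0,\pm e$, so it is at least $c|p|^2$. Hence $|p|=O(\sigma^2)$.

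\emph{Scale $\sigma$.} The function $\varphi(\cdot-y_1)+\varphi(\cdot-y_2)-\varphi(\cdot-e)-\varphi(\cdot+e)$ thus has Hessian $O(\sigma^2)$ everywhere. Keep $y_1,y_2$ fixed, and vary $\tilde y_i=y_i/\sigma$ for $i\ge3$, preserving their sum $p_0/\sigma=o(1)$. In these variables, $\mathcal E/\sigma^3$ is the reduced objective of $n-2$ points with the collinear target $(-\frac\lambda\sigma f,\frac\lambda\sigma f,0,\dots,0)$, up to a constant and a term that is $O(\sigma)$ in $C^2$ on bounded sets.

By Lemma~\ref{lem:line}, the points $\tilde y_i$ converge to $(-\ell f,\ell f,0,\dots,0)$, where $\ell=\lim\lambda/\sigma$. The definition of $\sigma$ forces $\ell=1$. Altogether, $\xi=Y-Y^0$ satisfies $|\xi|=o(\lambda)$.

\emph{Smaller scales.} Apply Lemma~\ref{lem:expand} with $\Xi=\Xi^0$ and all $m_i=1$. Now $p$ refers to all five sites, has no mass components, and sums to zero. Consider the open set of unit vectors with $\omega^\top e>2\,\omega^\top f>\frac12$. For these, the numbers $\omega^\top z_l$ are at least $\lambda/4$ apart. The function $D_\omega$ associated with $\mu_p$ is a compactly supported step function, with a jump $-2\omega^\top p_l$ at $\omega^\top z_l$. So $\int D_\omega^2\ge c\lambda\sum_l(\omega^\top p_l)^2$, and Lemma~\ref{lem:pos} gives $Q(p)\ge c\lambda|p|^2$.

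Since $|\xi|^3\le C(\lambda|p|^2+|q|^3)$, stationarity yields
\[
0=\langle\nabla\mathcal E(Y),\xi\rangle\ge c\big(\lambda|p|^2+|\xi|^3\big)-C|p||\xi|^2\ge\Big(c-C\sqrt{|\xi|/\lambda}\Big)\big(\lambda|p|^2+|\xi|^3\big).
\]
So $\xi=0$ for small $\lambda$, a contradiction. \qed

\subsubsection{Proof of Lemma~\ref{lem:convex}}

At $\eta=\varepsilon=0$, the point $\Xi^0$ is stationary for $G$. Its Hessian is $Q$, which is positive definite on the constraint space. The gradient of $G$ is jointly $C^1$ in the configuration and in $(\eta,\varepsilon)$. The implicit function theorem therefore gives a strict constrained local minimum $\Xi$ that is $C^1$ in $(\eta,\varepsilon)$. Since $\nabla^2U$ depends continuously on $\varepsilon$, it suffices to prove the convexity claim for $\varepsilon=0$.

\emph{Linearization in $\eta$.} Constrained stationarity says that a single affine function agrees with $U$ to first order at all five positions of $\Xi$. Subtract it from $U$, and call the result $U_\eta$. Let $p=d\Xi/d\eta$ at $\eta=0$. The derivative of the target measure $\sum_lb_l\delta_{a_l}$ at $\eta=0$ is the functional
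\[
\nu(g)=g(2\lambda f)-g(\lambda f)-\lambda\,\partial_fg(\lambda f)=\int_\lambda^{2\lambda}(2\lambda-t)\,\partial_f^2g(tf)\,dt.
\]
So as $\eta\to0$, the function $2U_\eta/(\eta\lambda^2)$ converges in $C^1$ on bounded sets to
\begin{equation}\label{eq:V}
V=\frac{2}{\lambda^2}\,(\mu_p-\nu)\varphi+\text{affine},\qquad\text{with }V=0\text{ and }\nabla V=0\text{ at }z_0,\dots,z_4.
\end{equation}
These conditions determine $\mu_p$ among balanced functionals supported on the sites. Indeed, the difference $\mu$ of two solutions has $I(\mu)=0$. We may therefore find $V$ by constructing it.

\emph{Solving for $V$.} For coefficients $\alpha,\beta,\gamma$ to be determined, let
\begin{align*}
g(y)={}&\alpha\big[\varphi(y+e)+\varphi(y-e)-2\varphi(y)\big]+\beta\big[\partial_e\varphi(y+e)-\partial_e\varphi(y-e)\big]\\
&+\gamma\big[\partial_f\varphi(y+e)+\partial_f\varphi(y-e)-2\partial_f\varphi(y)\big].
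\end{align*}
Let $\chi(t)$ be the $C^1$ piecewise cubic that matches $g(tf)$ and its derivative at $t=-\lambda,0,\lambda$. Define
\begin{align*}
\Pi(y)&=\frac14\int_{-\lambda}^\lambda\chi''(t)\,\partial_f^2\varphi(y-tf)\,dt+\pi_0+\pi_1f^\top y,\\
H(y)&=\frac2{\lambda^2}\int_\lambda^{2\lambda}(2\lambda-t)\,\partial_f^2\varphi(y-tf)\,dt+2f^\top y-\frac{8\lambda}3.
\end{align*}
Since $\partial_f^2\varphi(tf)=2|t|$, we can choose the constants $\pi_0,\pi_1$ so that $\Pi(tf)=\chi(t)$ for $|t|\le\lambda$. The same identity shows that $H(tf)=0$ for $|t|\le\lambda$. Set
\[
V=g-\Pi-H.
\]
Integrating by parts twice on $[-\lambda,0]$ and on $[0,\lambda]$ shows that the integral in $\Pi$ equals $\mu\varphi$ for a balanced $\mu$ supported on $\{0,\pm\lambda f\}$. So $V$ has the form required in Eq.~\eqref{eq:V}.

The function $V$ is invariant under reflection of the coordinate along $e$, and of any coordinate orthogonal to both $e$ and $f$. Together with the interpolation, this gives $V=0$ and $\nabla V=0$ at $0$ and $\pm\lambda f$. The only conditions left are $V(e)=\partial_eV(e)=\partial_fV(e)=0$, which are three linear equations in $\alpha,\beta,\gamma$.

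As $\lambda\to0$ we have $\chi''=O(|\alpha|+|\beta|+|\gamma|)$. Hence, in $C^1$ near $e$,
\[
\Pi\to g(0)+\partial_fg(0)\,f^\top y,\qquad H\to\partial_f^2\varphi+2f^\top y.
\]
The three equations therefore converge to the nonsingular system
\[
\tfrac43\alpha+2\beta=1,\qquad2\alpha+4\beta=1,\qquad-2\gamma=2.
\]
So for small $\lambda$ they have a solution, and $(\alpha,\beta,\gamma)\to(\frac32,-\frac12,-1)$.

\emph{Curvature at the origin.} In this step, $o(1)$ refers to $\lambda\to0$. On the line $\R f$,
\[
g(tf)=\tfrac{2\alpha}3(1+t^2)^{3/2}+2\beta(1+t^2)^{1/2}+2\gamma t(1+t^2)^{1/2}-\tfrac{2\alpha}3|t|^3-2\gamma t|t|.
\]
For $0<|t|\le\lambda$, the fourth derivative of this function is $6\alpha-6\beta+o(1)=12+o(1)$. The remainder formula for cubic Hermite interpolation gives, uniformly for $|t|\le\lambda$,
\[
V(tf)=g(tf)-\chi(t)=\big(\tfrac12+o(1)\big)\,t^2(\lambda-|t|)^2.
\]
Separate the terms centered at the origin by writing $V=S+a\varphi+b\,\partial_f\varphi$, where $S$ is smooth for $|y|<\lambda$. Since $\partial_f\varphi(tf)=t|t|$, letting $t\to0^\pm$ gives $\frac12\partial_f^2S(0)\pm b=(\frac12+o(1))\lambda^2$. Thus
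\[
\partial_f^2S(0)=(1+o(1))\lambda^2,\qquad b=o(\lambda^2).
\]

The terms centered at $\pm e$ contribute $2(\alpha+\beta)(I+ee^\top)$ to $\nabla^2S(0)$; those multiplied by $\gamma$ form an odd function and contribute nothing. Every other non-affine term of $S$ is centered on $\R f$ and contributes a multiple of $I+ff^\top$. Hence
\[
\nabla^2S(0)=k_1(I+ee^\top)+k_2(I+ff^\top),\qquad k_1\to2,\qquad k_1+2k_2=(1+o(1))\lambda^2.
\]
So $k_2\to-1$. The eigenvalues are $3+o(1)$ along $e$, $(1+o(1))\lambda^2$ along $f$, and $1+o(1)$ in any remaining direction. In particular, $\nabla^2S(0)\succ L|b|I$ for all small $\lambda$. Fix such a $\lambda$, and choose $\rho_0\in(0,\lambda/2)$ so that
\begin{equation}\label{eq:margin}
\nabla^2S(y)\succ\big(L|b|+2|a||y|\big)I\qquad\text{for }|y|\le\rho_0.
\end{equation}

\emph{Returning to $\eta>0$.} Write $U_\eta=S_\eta+m_0^*\varphi(\cdot-y_0^*)-(n-4)\varphi$, and put $\eta'=\eta\lambda^2/2$. As $\eta\to0$, we have $S_\eta/\eta'\to S$ in $C^2$ on $|y|\le\rho_0$, because all non-affine terms of $S_\eta$ are centered outside this ball. The part of $\mu_p$ at the origin gives
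\[
\frac{m_0^*-(n-4)}{\eta'}\to a,\qquad\frac{(n-4)\,y_0^*}{\eta'}\to-bf.
\]
Now
\[
\nabla^2U_\eta(y)=\nabla^2S_\eta(y)+\big(m_0^*-(n-4)\big)K(y-y_0^*)+(n-4)\big(K(y-y_0^*)-K(y)\big).
\]
Using $\|K(y)\|=2|y|$ and the Lipschitz bound on $K$, we obtain, uniformly for $|y|\le\rho_0$ as $\eta\to0$,
\[
\frac1{\eta'}\nabla^2U_\eta(y)\succeq\nabla^2S(y)-\big(2|a||y|+L|b|+o(1)\big)I.
\]
By Eq.~\eqref{eq:margin}, this is positive definite for all sufficiently small $\eta>0$. Since $\nabla^2U=\nabla^2U_\eta$, the lemma follows. \qed

\end{document}
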